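# Dynamic Programming with Dual Reduction for Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the exact dynamic programming algorithm of Hansen, Bernstein and Zilberstein for finite-horizon partially observable stochastic games (POSGs). Its dominance test is replaced by a linear program that examines deviations of all agents together. We prove that the new algorithm performs iterated dual reduction, in the sense of Myerson, on the normal form. Iterated elimination of very weakly dominated strategies is a special case. For cooperative games and zero-sum games between two teams, the output is independent of the order of pruning, up to renaming, and is never larger than that of the earlier algorithm. On some games it is doubly exponentially smaller. For two-agent zero-sum games, one linear program per stage yields the unique smallest game that has the correct value under every specification of the agents' initial information. For these games, with discounting, we also obtain infinite-horizon value iteration with a computable error bound. The worst case remains doubly exponential.

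## 1. Introduction

Partially observable stochastic games extend partially observable Markov decision processes (POMDPs) to several agents, each with its own observations and rewards. For POMDPs, the limit of exact pruning is well understood. A finite-horizon value function is the maximum of finitely many linear functions [25], there is a unique smallest set of them, and linear programming finds it. Hansen, Bernstein and Zilberstein [14] carried dynamic programming (DP) over to POSGs. Their main theorem says that pruning policy trees stage by stage amounts to iterated elimination of very weakly dominated strategies in the normal form. It does not say whether more could be pruned. They also set aside the effect of the order of pruning, and left open whether value iteration is possible for infinite horizons.

In this paper, we show that much more can be pruned, and for two-agent zero-sum games we determine exactly how much. A dominance test keeps a tree whenever some belief justifies it, even if the beliefs attributed to different agents could not come from a common prior. Myerson's *dual reduction* [20] detects such inconsistency, and it can also merge several strategies into one mixture. We prove that dual reduction commutes with the DP backup, and obtain an algorithm with the following properties.

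- For every finite-horizon POSG, it corresponds to iterated dual reduction of the normal form (Theorem 2). It creates no Nash equilibria, and it keeps an equilibrium from every component of nonzero index (Theorem 3).
- For cooperative games and zero-sum games between two teams, its output is unique up to renaming and no larger than that of any run of the algorithm of [14] (Theorem 4). In fixed two-state examples with horizon $t$, it keeps one strategy per agent instead of $2^{2^t-1}$.
- For two-agent zero-sum games, its output is the unique smallest game with the correct value for all initial information (Theorem 5). With discounting, it extends to infinite horizons (Theorem 6).

We also prove two limitations. The corresponding minimization problem for cooperative games is NP-hard. And there is a fixed zero-sum POSG in which no policy tree can be spared.

### 1.1. Related work

The algorithm of [14] has been refined by restricting attention to reachable beliefs [27], compressing the value representation [4], generating trees incrementally [1], and pruning approximately [17]. It has been extended to policy iteration for cooperative games [3]. In these methods, pruning is justified by one agent's best responses at a time. The same is true of recent work on dominated actions in game trees [10].

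Other methods solve a game from a known start distribution, using the sequence form [16] or occupancy states [6, 8, 9]. We do not improve their running times. Like [14], we summarize the last $t$ stages in a way that remains valid whatever precedes them.

Dual reduction of normal-form games is due to Myerson [20], and builds on duality arguments such as that of Nau and McCardle [22]. Viossat [28] develops its properties, including uniqueness of iterated full dual reduction in generic two-player games. It has been extended to Bayesian games [21] and to mechanism design [5]. We know of no earlier use of it within a DP recursion. Order independence is known for certain forms of dominance in zero-sum and related games [12, 18]. Our order-independence theorem covers all dual reductions of two-team games and needs no genericity.

Finally, Pęski [23] and Gensbittel, Pęski and Renault [11] compare two information structures across all zero-sum games. We compare two games across all information structures, and our Lemma 3 adapts their minimax argument.

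## 2. Background

We recall the model, the algorithm of [14], and dual reduction.

### 2.1. Partially observable stochastic games

A POSG has finite sets of agents $\mathcal I$ and states $\mathcal S$, and a start distribution $b^0$. Agent $i$ has finite sets of actions $\mathcal A_i$ and observations $\mathcal O_i$. Joint action $a$ in state $s$ pays $R_i(s,a)$ to agent $i$, and leads to state $s'$ and joint observation $o$ with probability $\mathcal P(s',o\mid s,a)$. Rewards are discounted by $\gamma\in(0,1]$. The model of [14] has $\gamma=1$.

A POSG is a *two-team* game if the agents split into sets $\mathcal I_+$ and $\mathcal I_-$ with $R_i=R$ on $\mathcal I_+$ and $R_i=-R$ on $\mathcal I_-$. The case $\mathcal I_-=\emptyset$ is a cooperative game, or DEC-POMDP. From here on, *zero-sum* refers to the case $\mathcal I_+=\{1\}$, $\mathcal I_-=\{2\}$.

### 2.2. Dynamic programming with dominance pruning

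By a *game* $G$ we mean a normal-form game with hidden state [14]. It has finite strategy sets $D_i$ and payoffs $V_i(s,d)$ for states $s$ and profiles $d$. Mixed strategies are row vectors, pure strategies are unit vectors, and payoffs are extended multilinearly. Games are *isomorphic* if they differ only in the names of strategies.

In the *backup* $BG$, a strategy of agent $i$ is a pair $(a_i,f_i)$ with $a_i\in\mathcal A_i$ and $f_i:\mathcal O_i\to D_i$. The payoff in state $s$ is

$$R_i(s,a)+\gamma\sum_{s',o}\mathcal P(s',o\mid s,a)\,V_i\big(s',f_1(o_1),\dots,f_n(o_n)\big).\tag{1}$$

Let $N^0$ have one strategy per agent and zero payoffs. Then $N^t=B^tN^0$ is the normal form of the horizon-$t$ POSG, and its strategies are the depth-$t$ policy trees. The algorithm of [14] alternates backups with iterated deletion of *very weakly dominated* strategies. A strategy is very weakly dominated if a mixture of the agent's other strategies does at least as well in every state and against every profile.

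An *information structure* $u$ is a distribution over a state and one private signal for each agent, drawn from finite sets. It turns $G$ into an ordinary, one-state game $G[u]$. A strategy in $G[u]$ is a map $f_i$ from signals to $D_i$, and payoffs are expectations under $u$. A start distribution is an information structure with trivial signals.

Note that $G[u]$ is a backup through an undiscounted stage with one start state, one joint action and no reward. Our arguments about a single backup allow different state sets before and after the stage, so they apply to $G[u]$ too.

A stochastic matrix $F$ from $D_i$ to $D_i'$ has a *lift* $F^+$. It keeps $a_i$ and, independently for each $o$, replaces $f_i(o)$ by a draw from row $f_i(o)$ of $F$. Clearly $(FF')^+=F^+F'^+$. Each term of (1) involves only one subtree of each agent. Hence applying $F^+$ has the same effect on payoffs as substituting the mixed strategy $f_i(o_i)F$ for $f_i(o_i)$ in (1). We call this the *substitution rule*.

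### 2.3. Dual reduction

We state Myerson's definitions with a hidden state added. Let $K=(K_i)$, where $K_i$ is a stochastic matrix on $D_i$. The *gain* of agent $i$ at a mixed profile $x$ is

$$\Gamma_i(s,x)=V_i(s,x_iK_i,x_{-i})-V_i(s,x).$$

We call $K$ a *dual vector* if

$$\sum_i\Gamma_i(s,d)\ge0\quad\text{for all states } s\text{ and pure profiles }d.\tag{2}$$

By multilinearity, (2) then holds at mixed profiles. A game is *elementary* if its only dual vector consists of identity matrices.

View $K_i$ as a Markov chain. Let $M_i$ have one row for each recurrent class, namely its stationary distribution. Let $L_i(d_i,c)$ be the probability of absorption in class $c$ from $d_i$, and put $\Pi_i=L_iM_i$. We use the standard facts

$$M_iL_i=I,\qquad K_iL_i=L_i,\qquad \Pi_i=\lim_{m\to\infty}\frac1m\sum_{k<m}K_i^k=\lim_{\tau\to\infty}e^{\tau(K_i-I)}.\tag{3}$$

The *stationary* mixed strategies, those with $x_iK_i=x_i$, are exactly the mixtures of rows of $M_i$.

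The *dual reduction* $G/K$ is the game whose pure strategies are the rows of the $M_i$, with payoffs inherited from $G$. If $K_i\ne I$, agent $i$ has fewer strategies in $G/K$ than in $G$. Deleting a very weakly dominated strategy is a dual reduction: send that strategy to the dominating mixture and fix all others.

A nontrivial dual vector exists exactly when the following linear program is feasible. Its variables are $\lambda_i(e,e')\ge0$ for distinct $e,e'\in D_i$, with total sum one, and its constraints are

$$\sum_i\sum_{e'\ne d_i}\lambda_i(d_i,e')\big[V_i(s,e',d_{-i})-V_i(s,d)\big]\ge0\quad\text{for all }s,d.\tag{4}$$

A solution gives the off-diagonal entries of $K$.

For a single state, the next lemma belongs to the basic theory in [20, 28]. The distribution in part (c) is a strict Bayes correlated equilibrium [2] for its own state marginal.

**Lemma 1** *Let $K$ be a dual vector of $G$, and let $x_j$ be stationary for all $j\neq i$.*

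*(a) For all $s$ and $x_i$, we have $V_i(s,x_i\Pi_i,x_{-i})\ge V_i(s,x_i,x_{-i})$.*

*(b) If $d_i$ is the unique best response to $x_{-i}$ in some state, then $d_iK_i=d_i$.*

*(c) If $G$ is elementary, there is an information structure $\mu$ with signal sets $D_j$ such that playing one's signal is a strict equilibrium of $G[\mu]$.*

Proof: The gains of the other agents vanish, so (2) says that applying $K_i$ never hurts agent $i$. Iterating and averaging gives (a). In (b), part (a) forces $d_i\Pi_i=d_i$, so $d_i$ is stationary.

Part (c) is trivial if every agent has one strategy. Otherwise, since (4) is infeasible, the minimax theorem gives a distribution $\mu$ with

$$\sum_{s,d_{-j}}\mu(s,e,d_{-j})\big[V_j(s,e',d_{-j})-V_j(s,e,d_{-j})\big]<0$$

for all $j$ and $e\ne e'$. These are the conditions for a strict equilibrium. □

## 3. Dynamic programming with dual reduction

We first define the operator and analyze it for general POSGs. We then prove sharper results for two-team games and for zero-sum games.

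### 3.1. The operator

The operator is shown in Table 1. Starting from $E^0=N^0$, it produces games $E^1,E^2,\dots$. Every reduction lowers the number of strategies, so the number of linear programs in a stage is at most the number of strategies created by the backup.

> **Input:** A game $E^t$.
>
> 1. Set $G\leftarrow BE^t$.
> 2. While the linear program (4) for $G$ is feasible:
>    - (a) Form a dual vector $K$ from a solution.
>    - (b) Set $G\leftarrow G/K$, and record the matrices $M_i$.
>
> **Output:** The game $E^{t+1}=G$.

Table 1. The dynamic programming operator with dual reduction.

The recorded matrices express each strategy of $E^{t+1}$ as a distribution over pairs $(a_i,f_i)$, where $f_i$ points to strategies of $E^t$. Each strategy is thus a stochastic policy tree, which its agent can execute with private randomness.

The operator is justified by the following principle, which generalizes Theorem 1 of [14].

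**Theorem 1** *Let $K$ be a dual vector of $G$, with matrices $M_i$. Then $B(G/K)$ is a dual reduction of $BG$, with matrices $M_i^+$.*

Proof: Replacing each $K_i$ by $(I+K_i)/2$ halves the gains and leaves $M_i$ unchanged. So assume that all diagonal entries are positive. By the substitution rule, the gains of $K^+=(K_i^+)$ in state $s$ at profile $(a,f)$ sum to

$$\gamma\sum_{s',o}\mathcal P(s',o\mid s,a)\sum_i\Gamma_i\big(s',f_1(o_1),\dots,f_n(o_n)\big)\ge0 .$$

Thus $K^+$ is a dual vector of $BG$.

Because the diagonal is positive, the chain $K_i^+$ can move one subtree while the others stay put. So $(a_i,f_i)$ can reach $(a_i,f_i')$ exactly when every $f_i(o)$ can reach $f_i'(o)$ under $K_i$. The recurrent classes are therefore the sets $\{a_i\}\times\prod_oc_o$, where each $c_o$ is a recurrent class of $K_i$. These correspond to the strategies of $B(G/K)$. Their stationary distributions are the product distributions, which are the rows of $M_i^+$. The payoffs agree by the substitution rule. □

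### 3.2. Solving finite-horizon POSGs

We can now strengthen the main theorem of [14].

**Theorem 2** *For every POSG and horizon $t$, the game $E^t$ is elementary and is obtained from the normal form $N^t$ by iterated dual reduction. In this reduction, each strategy of $E^t$ is the mixed strategy induced by its stochastic policy tree. For every information structure $u$, the game $E^t[u]$ is obtained from $N^t[u]$ by iterated dual reduction.*

Proof: The claim about $E^0$ is trivial. Suppose a sequence of reductions leads from $N^t$ to $E^t$. Applying Theorem 1 to each step gives a sequence from $N^{t+1}$ to $BE^t$. Since lifts respect products, this sequence expands each subtree into the mixed strategy it represents. The loop in Table 1 continues the sequence to the elementary game $E^{t+1}$. For the last claim, apply Theorem 1 to the stage defined by $u$. □

The same induction applies if pruning stops early at some stages. In particular, every run of the algorithm of [14] is an iterated dual reduction of $N^t$, possibly an unfinished one.

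We next ask what the stronger pruning does to equilibria. In an ordinary game, let $v_i(x)$ be the vector of payoffs of agent $i$'s pure strategies against $x_{-i}$. A *bonus* $g$ consists of continuous functions $g_i(x)\in\mathbb R^{D_i}$, and its size is the largest absolute value of any entry. A profile $x$ is a *$g$-equilibrium* if

$$(x_i'-x_i)\cdot\big(v_i(x)+g_i(x)\big)\le0\quad\text{for all } i \text{ and all mixed } x_i'.\tag{5}$$

Call a closed set of Nash equilibria *robust* if each of its neighborhoods contains a $g$-equilibrium for every sufficiently small bonus $g$. Robust sets are nonempty, and a strict equilibrium forms one.

Every connected component of equilibria with nonzero index is robust. Indeed, the $g$-equilibria are the fixed points of the map that projects $x+v(x)+g(x)$ onto the set of mixed profiles. The index of a component is its fixed-point index under this map for $g=0$ [7, 13], and a nonzero fixed-point index persists under small perturbations.

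**Theorem 3** *For every POSG, horizon $t$ and information structure $u$, each Nash equilibrium of $E^t[u]$ is a Nash equilibrium of $N^t[u]$. Moreover, every robust set of $N^t[u]$ contains an equilibrium of $E^t[u]$.*

Proof: By Theorem 2, it suffices to treat one reduction $G/K$ of an ordinary game. The first claim is then known [20, 28]. By Lemma 1(a), a deviation $x_i$ against stationary opponents is no better than $(x_iL_i)M_i$, which is available in $G/K$.

For the second claim, let $C$ be robust in $G$. The set $C'=\{y: yM\in C\}$ is a closed set of equilibria of $G/K$. We show that it is robust, so that the argument can be repeated.

Let $U'\supseteq C'$ be open. The set $\{yM:y\notin U'\}$ is compact and misses $C$, so its complement $U$ is a neighborhood of $C$. Choose $\delta>0$ such that every bonus of size at most $\delta$ has an equilibrium in $U$. Given a bonus $g'$ for $G/K$ of size at most $\delta/2$, define

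$$g_i(x)=g_i'(xL)\,L_i^{\top}+\tfrac\delta2\,(x_iK_i-x_i).$$

This has size at most $\delta$, so there is a $g$-equilibrium $x\in U$.

Put $x_i'=x_iK_i$ in (5) and sum over $i$. The terms involving $g'$ vanish because $K_iL_i=L_i$, leaving

$$\sum_i\Gamma_i(x)+\tfrac\delta2\sum_i\|x_iK_i-x_i\|_2^2\le0 .$$

By (2), every $x_i$ is stationary. Hence $x=yM$ with $y=xL$, and $y\in U'$ by the choice of $U$. Finally, put $x_i'=y_i'M_i$ in (5). Since $M_iL_i=I$, this shows that $y$ is a $g'$-equilibrium of $G/K$. □

The stopping rule is tight for this guarantee. By Lemma 1(c), some $E^t[\mu]$ has a strict equilibrium that uses every strategy of $E^t$. A further step that replaced an agent's strategies by fewer mixtures would lose this robust equilibrium of $E^t[\mu]$.

### 3.3. Order independence in two-team games

In a general-sum game, the order of pruning matters. An agent may be indifferent between two strategies that pay another agent differently. We show that order does not matter in two-team games. Backups and reductions preserve the two-team property, and we write $V$ for the payoff of team $\mathcal I_+$.

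A *translation* $\varphi:G\to H$ consists of stochastic matrices $\varphi_i$ from $D_i^G$ to $D_i^H$ for $i\in\mathcal I_+$, and $\varphi_j$ from $D_j^H$ to $D_j^G$ for $j\in\mathcal I_-$. Its *slack* is

$$\max_{s,x,y}\big[V^G(s,x,y\varphi)-V^H(s,x\varphi,y)\big].\tag{6}$$

Here $x$ is a profile of $\mathcal I_+$ in $G$, $y$ is a profile of $\mathcal I_-$ in $H$, and each agent applies its own matrix. The maximum is the same over pure and mixed profiles. A *simulation* is a translation with slack at most zero.

The composite of $\varphi:G\to H$ and $\psi:H\to H'$ has matrices $\varphi_i\psi_i$ on $\mathcal I_+$ and $\psi_j\varphi_j$ on $\mathcal I_-$. Adding and subtracting $V^H(s,x\varphi,y\psi)$ shows that its slack is at most the sum of the two slacks. So simulations compose.

Write $G\simeq H$ if there are simulations in both directions such that each of the two composites is joined to the identity by a continuous path of simulations. Composition is associative and continuous, so $\simeq$ is an equivalence relation. We will show that reduction preserves the equivalence class and that elementary games cannot be deformed. This plan is borrowed from Stong's treatment of cores of finite spaces [26].

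**Lemma 2** *If $K$ is a dual vector of a two-team game $G$, then $G\simeq G/K$.*

Proof: The matrices $W_i(\tau)=e^{\tau(K_i-I)}$ are stochastic for $\tau\ge0$. Fix $s,x,y,\tau$, and let

$$h(r)=V\big(s,\,xW(r),\,yW(\tau-r)\big),\qquad 0\le r\le\tau .$$

By the product rule, $h'(r)$ equals $\sum_i\Gamma_i$ at the displayed profile. For agents in $\mathcal I_-$, the reversal of time supplies the sign in $V_j=-V$. Thus $h(\tau)\ge h(0)$, which says that $W(\tau)$ is a simulation from $G$ to itself. Letting $\tau$ run from $0$ to $\infty$ gives a path of simulations from the identity to $\Pi$. In particular,

$$V(s,x\Pi,y)\ge V(s,x,y\Pi).\tag{7}$$

Let $\varphi:G\to G/K$ use $L$ on $\mathcal I_+$ and $M$ on $\mathcal I_-$. It is a simulation by (7) with $y$ stationary. Let $\psi:G/K\to G$ use $M$ on $\mathcal I_+$ and $L$ on $\mathcal I_-$. It is a simulation by (7) with $x$ stationary. Their composites are $\Pi$ on $G$ and the identity on $G/K$. □

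**Theorem 4** *In a two-team POSG, every elementary game obtained from $N^t$ by iterated dual reduction is isomorphic to $E^t$. Thus, up to isomorphism, $E^t$ does not depend on the choices made by the algorithm. Each agent has at most as many strategies in $E^t$ as after any run of the algorithm of [14] to horizon $t$.*

Proof: We first show that the identity is isolated among the simulations from an elementary game to itself. Suppose instead that simulations different from the identity converge to it. Write their matrices as $I+\eta_k\Lambda_i^k$, where $\eta_k\to0$ is the sum of all off-diagonal entries over all agents. The $\Lambda^k$ are bounded, so we may assume that $\Lambda^k\to\Lambda$. Expanding the simulation inequality at a pure profile $d$ gives

$$\eta_k\sum_iV_i(s,d_i\Lambda_i^k,d_{-i})+O(\eta_k^2)\ge0 .$$

Divide by $\eta_k$ and take the limit. The rows of each $\Lambda_i$ sum to zero, and the off-diagonal entries are nonnegative with total sum one. So these entries solve (4), a contradiction.

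Now let $G$ and $H$ be elementary games obtained from $N^t$. Lemma 2 gives $G\simeq H$, through simulations $\varphi$ and $\psi$. A path starting at an isolated point is constant, so both composites are identities. Mutually inverse stochastic matrices are permutation matrices. After renaming strategies accordingly, the two simulations say that $V^H\ge V^G$ and $V^G\ge V^H$. Hence $G$ and $H$ are isomorphic.

The output of [14] is an iterated dual reduction of $N^t$. Reducing it until it is elementary adds no strategies and yields a copy of $E^t$. □

When $\mathcal I_-$ is empty, a simulation maps every profile to one that is at least as good. Theorem 2 and Lemma 2 give a simulation from $N^t[b^0]$ to $E^t[b^0]$, so the extra pruning costs nothing in value.

**Corollary 1** *In a DEC-POMDP, a highest-valued profile of $E^t[b^0]$ is an optimal joint policy for horizon $t$.*

### 3.4. Optimal pruning in zero-sum games

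Call zero-sum games $G$ and $H$ over $\mathcal S$ *equivalent* if $\operatorname{val}G[u]=\operatorname{val}H[u]$ for every information structure $u$, where $\operatorname{val}$ is the minimax value. A single earlier stage can generate any $u$. So a game that replaces the last $t$ stages, and is exact whatever precedes them, must be equivalent to $N^t$.

There are infinitely many information structures, but equivalence can be tested by linear programming. The next lemma is the counterpart for games of Theorem 1 of [11].

**Lemma 3** *For zero-sum games $G$ and $H$, the maximum over $u$ of $\operatorname{val}G[u]-\operatorname{val}H[u]$ equals the minimum slack of a translation $G\to H$.*

Proof: Let $\varphi$ have the minimum slack $\delta$. By the substitution rule, $\varphi^+:G[u]\to H[u]$ has slack at most $\delta$. If $x$ is optimal for agent 1 in $G[u]$, then $x\varphi_1^+$ guarantees $\operatorname{val}G[u]-\delta$ in $H[u]$. So the difference in values is at most $\delta$.

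With one agent on each team, the bracket in (6) is affine in $\varphi$. The minimax theorem therefore gives a distribution $\mu$ on $\mathcal S\times D_1^G\times D_2^H$ with

$$\delta=\min_{\varphi_2}\mathbb E_\mu V^G(s,x,y\varphi_2)-\max_{\varphi_1}\mathbb E_\mu V^H(s,x\varphi_1,y).$$

Regard $\mu$ as an information structure with signals $x$ and $y$. The first term is what agent 1 guarantees in $G[\mu]$ by playing its signal, so it is at most $\operatorname{val}G[\mu]$. The second is what agent 2 concedes in $H[\mu]$ by playing its signal, so it is at least $\operatorname{val}H[\mu]$. Thus the difference at $\mu$ is at least $\delta$. □

**Theorem 5** *In a zero-sum POSG, $E^t$ is equivalent to $N^t$. In every zero-sum game $H$ equivalent to $N^t$, each agent has at least as many strategies as in $E^t$. Equality holds for both agents only if $H$ is isomorphic to $E^t$. Moreover, one linear program per stage suffices to compute $E^t$.*

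Proof: By Lemmas 2 and 3, dual reduction preserves equivalence. With Theorem 2, this gives the first claim.

In a zero-sum game, condition (2) reads $V(s,xK_1,y)\ge V(s,x,yK_2)$. So the dual vectors are exactly the simulations from the game to itself.

Reduce $H$ to an elementary game $H'$. It is equivalent to $E^t$, so Lemma 3 gives simulations in both directions. Their composites are dual vectors of elementary games, and hence are identities. As in Theorem 4, $H'$ is isomorphic to $E^t$. No reduction adds strategies and every nontrivial one removes some, so the claims about $H$ follow.

For the last claim, drop the normalization in (4). The solutions form a convex cone, so one of them has a support containing the supports of all others. We find it by adding variables $0\le z\le1$ with $z\le\lambda$ and maximizing their sum. Scale this solution to obtain a dual vector $K$ of $G$. We show that $G/K$ is elementary.

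Let $\chi$ be a dual vector of $G/K$. Composing it with the simulations of Lemma 2 shows that $(L_i\chi_iM_i)$ is a dual vector of $G$. Suppose $\chi_i(c,c')>0$ for distinct classes $c,c'$, and pick $e\in c$ and $e'\in c'$. Then

$$(L_i\chi_iM_i)(e,e')=\chi_i(c,c')\,M_i(c',e')>0.$$

The choice of $K$ gives $K_i(e,e')>0$. This is impossible because $c$ is closed. □

With rational data, each stage therefore takes time polynomial in the size of its backed-up table. Note that $H$ is arbitrary in Theorem 5. Its strategies need not be policy trees or mixtures of them.

For cooperative games, define equivalence by the optimal value. Unless P = NP, no polynomial-time pruning step can always find a smallest equivalent game. The reason is familiar from cores of graphs [15].

**Proposition 1** *It is NP-hard to decide whether a cooperative game with two agents and two states is equivalent to one with at most three strategies per agent.*

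Proof: We reduce from 3-colorability. Add a disjoint triangle to the given graph. In the game $G$, each agent picks a vertex. The payoff is one if the vertices are equal in state 1 or adjacent in state 2, and is zero otherwise.

A 3-coloring maps vertices into the triangle, and applying it to both agents never lowers the payoff. So if the graph is 3-colorable, $G$ is equivalent to its restriction to the triangle.

Conversely, let $H$ be equivalent to $G$, with at most three strategies per agent. Let $u$ be uniform on the triples $(s,v,w)$ that pay one. The optimum of $G[u]$ is one, so some pure profile $(f_1,f_2)$ earns one in $H[u]$. Let $u'$ be the law of $(s,f_1(v),f_2(w))$. The optimum of $H[u']$ is at least one, so some pure profile $(g_1,g_2)$ earns one in $G[u']$. State 1 forces $g_1\circ f_1=g_2\circ f_2$. This map takes at most three values, and state 2 forces it to preserve adjacency. It is thus a 3-coloring. □

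### 3.5. Infinite-horizon zero-sum POSGs

Now let $\gamma<1$, and let $V^\infty(u)=\lim_t\operatorname{val}N^t[u]$ be the value of the infinite-horizon zero-sum POSG with initial information $u$. Define

$$\rho(G,H)=\sup_u\big|\operatorname{val}G[u]-\operatorname{val}H[u]\big|.$$

By Lemma 3, two linear programs compute $\rho$. By (1), a translation of slack $\delta$ lifts to one of slack at most $\gamma\delta$. Hence $\rho(BG,BH)\le\gamma\rho(G,H)$, and $\rho(G,BG)$ can serve as a Bellman residual.

A *controller* has finitely many nodes. At each node it draws a pair $(a_i,f_i)$, plays $a_i$, and moves to node $f_i(o_i)$ on observing $o_i$.

**Theorem 6** *Consider a zero-sum POSG with $\gamma<1$. Let $G$ be any zero-sum game over $\mathcal S$, and let $\epsilon=\rho(G,BG)$. Then $|\operatorname{val}G[u]-V^\infty(u)|\le\epsilon/(1-\gamma)$ for all $u$. The two linear programs yield controllers with node sets $D_1$ and $D_2$ that, when started by optimal strategies of $G[u]$, guarantee $V^\infty(u)$ to within $2\epsilon/(1-\gamma)$. For $G=E^t$, we have $\epsilon\le\gamma^t\max|R|$.*

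Proof: Take $\varphi:G\to BG$ with slack at most $\epsilon$. Its component $\varphi_1$ is a controller for agent 1. Lifting $\varphi$ $k$ times gives a translation $B^kG\to B^{k+1}G$ with slack at most $\gamma^k\epsilon$. The composite $G\to B^mG$ thus has slack at most $\epsilon/(1-\gamma)$. Its first component runs the controller for $m$ steps and then plays the current node in $G$.

As in Lemma 3, this guarantees $\operatorname{val}G[u]-\epsilon/(1-\gamma)$ in $(B^mG)[u]$. Payoffs in that game differ from infinite-horizon payoffs by $O(\gamma^m)$, so the guarantee holds in the infinite-horizon game. Symmetrically, a translation $BG\to G$ gives a controller for agent 2 that concedes at most $\operatorname{val}G[u]+\epsilon/(1-\gamma)$. The first two claims follow.

Finally, $\rho(E^t,BE^t)=\rho(N^t,N^{t+1})\le\gamma^t\rho(N^0,N^1)\le\gamma^t\max|R|$. □

Call a controller *universal* if, for every $u$, some randomized, signal-dependent choice of start node makes it exactly optimal.

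**Corollary 2** *In a zero-sum POSG with $\gamma<1$, both agents have universal controllers if and only if the operator of Table 1 has a zero-sum fixed point up to isomorphism. The fixed point is then unique, and its strategy sets have the sizes of the smallest universal controllers.*

Proof: A fixed point has $\epsilon=0$. By Theorem 6, it has value function $V^\infty$ and gives universal controllers on its strategy sets. Any two fixed points are therefore equivalent and elementary, and so are isomorphic by the proof of Theorem 5.

Conversely, given universal controllers, let $H$ be the game in which each agent picks a start node. Then $\operatorname{val}H[u]=V^\infty(u)$ for all $u$, so $\rho(H,N^t)\to0$. It follows that $\rho(BH,N^{t+1})\to0$ and $\rho(H,BH)=0$. Reduce $H$ to an elementary game $E$. The operator maps $E$ to an equivalent elementary game, which is isomorphic to $E$. So $E$ is a fixed point, and it has no more strategies than the controllers have nodes. □

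## 4. Examples

In each of the three examples below, two agents with two actions observe a common fair coin after every stage. A depth-$t$ policy tree assigns an action to each coin sequence of length less than $t$, so each agent has $2^{2^t-1}$ trees.

**A zero-sum game.** The state is the latest coin, actions are $\pm1$, and $R=a_1a_2$. Each tree of agent 1 is the unique best response to the same tree, and each tree of agent 2 is the unique best response to its negation. So dominance removes nothing, even if the start distribution is known. Sending every tree to the uniform mixture makes the gains sum to zero. This dual vector has one recurrent class per agent. By Theorem 4, $E^t$ has one strategy per agent.

**A cooperative game.** The state $s\in\{1,2\}$ is hidden and never changes, and actions are $0$ and $1$. The reward is 5 if neither agent plays 1, and 1 if both do. It is 4 if only agent $s$ plays 1, and 0 if only the other agent does.

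In state $i$, agent $i$ strictly prefers to copy its partner. So every tree is a unique best response, and the algorithm of [14] removes nothing. But the justifying beliefs are inconsistent, as in no-trade theorems [19]. Let each agent switch to the tree that always plays 0. In the four cases above, the gains in a stage sum to $0$, $2$, $1$ and $5$, respectively. This is a dual vector, and again $E^t$ has one strategy per agent. The comparison survives small changes in the rewards.

| Horizon | Dominance pruning | Dual reduction |
|---|---|---|
| 1 | 2 | 1 |
| 2 | 8 | 1 |
| 3 | 128 | 1 |
| 4 | 32768 | 1 |
| $t$ | $2^{2^t-1}$ | 1 |

Table 2. Strategies kept per agent in each of the first two examples, as derived in the text.

Large savings occur throughout a natural class of games. Call $z\in\mathcal O_1\cap\mathcal O_2$ an *announcement* if there is a state $s_z$ such that, whenever either agent observes $z$, both do and the new state is $s_z$.

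**Proposition 2** *In a zero-sum POSG, suppose agent $i$ has $k$ observations that are not announcements. Then it has at most $|\mathcal A_i|^{1+k+\dots+k^{t-1}}$ strategies in $E^t$, for $t\ge1$.*

Proof: For each announcement $z$, let $x^z$ and $y^z$ be optimal strategies in the matrix game given by $E^t$ in state $s_z$. In $BE^t$, let each agent redraw $f_i(z)$ from its optimal strategy for every such $z$, and change nothing else. The gains sum to a nonnegative combination of the terms

$$V(s_z,x^z,f_2(z))-V(s_z,f_1(z),y^z).$$

Each term is nonnegative by optimality, so this is a dual vector. It has one recurrent class for each choice of an action and the other $k$ subtrees. By Theorem 4, the number $m_t$ of agent $i$'s strategies in $E^t$ satisfies $m_{t+1}\le|\mathcal A_i|\,m_t^k$, with $m_0=1$. □

If the state is always announced, the operator keeps at most $|\mathcal A_i|$ strategies at every horizon, the size of the stage games in Shapley's value iteration [24]. If each stage brings either an announcement or a single blank observation, it keeps at most $|\mathcal A_i|^t$. The operator need not be told about this structure.

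**A game in which nothing can be pruned.** Consider a zero-sum POSG with actions and coins in $\{\pm1\}$. Its five states are *match*, (*coin*, $m$) and (*delay*, $m$), for $m=\pm1$. The reward is $a_1a_2$ in *match* and $ma_1$ elsewhere. Only $m$ ever changes. It becomes the new coin in a *coin* state, and agent 2's latest action in a *delay* state.

**Proposition 3** *For this POSG, every zero-sum game equivalent to $N^t$ has at least $2^{2^t-1}$ strategies per agent.*

Proof: By Theorems 2 and 5, it suffices to show that $N^t$ is elementary. Let $K$ be a dual vector, and let $F_i$ be the set of trees fixed by $K_i$. We apply Lemma 1(b) in each kind of state.

In (*coin*, 1), agent 1's unique best response to any stationary strategy is the tree $\ell$ that starts with 1 and then plays the latest coin. So $\ell\in F_1$.

The state *match* gives $-F_1\subseteq F_2\subseteq F_1$. Hence $F_1=F_2=:F$, and $F$ is closed under negation. Responding to the uniform mixture of three trees shows that $F$ is closed under pointwise majority.

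The state (*delay*, 1) shows that $F$ is closed under the shift $\sigma$, defined by $(\sigma y)(\emptyset)=1$ and $(\sigma y)(hc)=y(h)$ for a history $h$ and coin $c$.

Now $\sigma^t\ell$ is the constant tree $\mathbf 1$. Majority with a constant gives conjunction and disjunction, so $F$ is a Boolean algebra of functions on histories. The trees $\sigma^k(-\mathbf 1)$ separate histories of different lengths, and the trees $\sigma^k\ell$ separate histories of equal length. So $F$ contains every tree, and $K$ is trivial. □

This bound concerns games whose strategies are listed explicitly. It does not apply to implicit representations such as the sequence form.

## 5. Future work

Several questions remain.

### 5.1. Efficiency

We have not tested the operator experimentally. It still performs an exhaustive backup, and its linear programs are larger than a single dominance test. Exact stationary distributions can also lengthen the numbers from one reduction to the next. Combining it with incremental generation [1] or reachability analysis [27] may help. In zero-sum games, Lemma 3 gives the exact worst-case error in value of any proposed smaller game, which could guide approximate pruning.

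### 5.2. Other classes of games

Outside two-team games, we do not claim that the output is always as small as the best run of dominance pruning. It would be interesting to find other classes for which Theorem 4 holds. Our infinite-horizon results cover only zero-sum games. The question in [14] about pruning only strictly dominated strategies is not addressed here.

## 6. Conclusion

Dynamic programming for finite-horizon POSGs can carry out iterated dual reduction, which strictly extends iterated elimination of very weakly dominated strategies. The stronger operator still relies on linear programming. In two-team games its output is unique up to renaming. In two-agent zero-sum games it recovers three familiar features of POMDP value iteration: a unique smallest exact representation by strategies, a computable Bellman residual, and, with discounting, finite-state controllers with guaranteed error.
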